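# When Does the Slope Determine a Density?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slope-based clustering partitions the sample space using only the squared gradient norm $s=\|\nabla p\|^2$ of a density $p$. We ask whether $s$ determines $p$. For $C^k$ Morse densities on $\mathbb R^d$ that vanish at infinity and have finitely many critical points, the answer is yes if and only if $d\le 2$ or $k=\infty$. The positive result needs neither convexity nor any knowledge of the critical values. For every $d\ge3$ and every finite $k$, we construct a $C^\infty$ density and a $C^k$ density that have the same Morse slope function and are at total variation distance arbitrarily close to one. They produce the same clusters with different attribute labels. We also show that no such ambiguity occurs for Morse–Smale densities.

**Keywords:** slope function; mode-clustering; identifiability; eikonal equation; Morse theory

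## 1. Introduction

Zhang and Chen [1] refine mode-clustering by running gradient descent on the slope function $s=\|\nabla p\|^2$. The basins of this flow are the clusters. Each cluster is then labeled robust, boundary or outlier by inspecting the Hessian of $p$. So the partition depends only on $s$, while the labels go back to $p$.

It is natural to ask whether anything is lost in passing from $p$ to $s$. The slope discards the direction of the gradient, and locally it cannot tell a mode from a saddle: the functions $\pm x_1^2\pm\dots\pm x_d^2$ all have the same slope. A density, however, has to fit together globally. Can two different Morse densities have the same slope everywhere?

The answer depends on both dimension and smoothness. Our contributions are the following:

- We show that the slope identifies a $C^k$ Morse density exactly when $d\le2$ or $k=\infty$ (Theorem 1).
- For a given density, we find an explicit finite order of smoothness that suffices, and we show that $C^2$ suffices under the Morse–Smale condition (Theorem 2).
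- In every dimension $d\ge3$, we construct two nearly mutually singular densities with the same slope. They satisfy the smoothness and Morse assumptions of [1] (Theorem 3).

**Related work.** Boulmezaoud, Cieutat and Daniilidis [2] proved that the gradient norm determines a $C^2$ convex function that is bounded below, up to a constant. Nonsmooth and stable versions appear in [3,4]. Without convexity, Daniilidis and Salas [5] showed that a coercive function is determined by its slope *together with its values at all critical points*; see also [6]. Theorem 2 removes the need for these values in the Morse setting, and Theorem 3 shows that no fixed finite smoothness is enough to do so.

In the plane, recovering a function from its gradient norm is the shape-from-shading problem [7,8]. Oliensis [8] proved uniqueness for general images of smooth objects contained in the field of view. Our case $d=2$ is a counterpart of his theorem for densities, and we prove it because the hypotheses differ. The ideas of continuing a solution along gradient lines from critical points and of counting indices come from that literature. Our main results concern $d\ge3$, where the planar conclusion turns out to be false.

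**Outline.** Section 2 recalls clustering via the slope. Section 3 describes how two densities can share a slope. Section 4 states the theorems, and Section 5 concludes. All proofs are in Appendix A.

## 2. Review of Clustering via the Slope

Write $\gamma_t$ for the ascent flow of $\nabla p$. For a nondegenerate critical point $c$, the stable manifold $W^s(c)$ consists of the points with $\gamma_t(x)\to c$ as $t\to\infty$. The unstable manifold $W^u(c)$ is defined likewise with $t\to-\infty$. Mode-clustering uses the stable manifolds of the local modes. A *saddle* is a nondegenerate critical point with indefinite Hessian. The density is *Morse–Smale* if all stable and unstable manifolds meet transversally, an assumption used for example in [9].

The method of [1] uses the descent flow of $s$ instead. Every critical point $c$ of $p$ is a minimum of $s$. Its basin is a robust, outlier or boundary cluster according to whether $\nabla^2p(c)$ is negative definite, positive definite or indefinite. We set the small numerical density threshold of [1] to zero.

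## 3. Twin Densities

Call two different densities *twins* if they have the same slope. Given $p$ and $q$, put
$$u=\frac{p+q}{2},\qquad v=\frac{p-q}{2}.$$
Their slopes agree if and only if
$$\nabla u\cdot\nabla v=0. \tag{1}$$
Thus each of $u,v$ is constant along the gradient lines of the other. Equation (1) is preserved by conformal maps, and in particular by inversions.

Degenerate twins are easy to find: take $u$ constant on a ball and let $v$ be a small function of integral zero supported there. The difficulty is to make $v$ vanish outside a compact set while keeping every critical point nondegenerate. The following block does this.

**Proposition 1.** *Let $d\ge3$ and $2\le k<\infty$. There exist a compact domain $K\subset\mathbb R^d$ with smooth boundary and functions $u,v\in C^\infty(K)$ satisfying (1) such that:*

1. *$v>0$ almost everywhere, and $v$ vanishes on $\partial K$ together with its derivatives of order at most $k$;*
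2. *$\ker\nabla^2u\cap\ker\nabla^2v=\{0\}$ at every common critical point of $u$ and $v$.*

Here is the idea for $d=3$. We let $v$ vanish on a flat disc whose rim is thickened to a solid torus. The gradient lines of $v$ run from this set to a large sphere, so a function $G$ on the sphere determines $u$.

Lines from the two faces of the disc reach the two polar caps, so $G$ must agree on the caps. Lines from the torus reach the equatorial band, where $G$ must have no critical point. In the plane, Rolle's theorem makes these two requirements incompatible. In $\mathbb R^3$, we can meet both by giving the band a half twist.

## 4. Theory

For $2\le k\le\infty$, let $\mathcal P_d^k$ be the class of probability densities on $\mathbb R^d$ that satisfy the following.

**Assumptions.**

**(S)** $p\in C^k(\mathbb R^d)$ and $p(x)\to0$ as $\|x\|\to\infty$.

**(M)** The set $\mathcal C$ of critical points of $p$ in $\{p>0\}$ is finite, and each of them is nondegenerate.

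Both compactly supported and everywhere positive densities are allowed.

**Theorem 1** (Identifiability from the slope)**.** *The map $p\mapsto\|\nabla p\|^2$ is injective on $\mathcal P_d^k$ if and only if $d\le2$ or $k=\infty$.*

This follows from Theorem 2(a,d) and Theorem 3.

### 4.1. Uniqueness

Let $N=|\mathcal C|$, and let $\kappa$ be the largest condition number of the Hessians $\nabla^2p(c)$, $c\in\mathcal C$. Let $\Sigma$ be the set of points whose $\gamma$-orbit converges to a saddle in both time directions.

**Theorem 2** (Uniqueness)**.** *Let $p,q\in\mathcal P_d^2$ have the same slope. Then $p=q$ under any one of the following conditions:*

*(a) $p$ and $q$ are $C^k$ with $k=(\lfloor\kappa\rfloor+2)^{N+1}$;*

*(b) $\Sigma$ has zero $(d-1)$-dimensional Hausdorff measure, as is the case when $p$ is Morse–Smale;*

*(c) every local mode of $p$ in $\mathcal C$ is a local mode of $q$;*

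*(d) $d\le2$.*

Under (a), (b) or (d), the slope alone determines the density, and with it the attribute labels and the mode clusters. Part (c) says that the slope and the list of robust clusters always determine the density.

The constant in (a) has a simple source. Two densities with the same slope agree in their tails, and the agreement spreads along gradient lines. Passing a saddle can divide the order of contact by a factor of at most about $1+\kappa$. Contact of infinite order survives these losses.

### 4.2. Non-Uniqueness

**Theorem 3** (Twins)**.** *Let $d\ge3$, $2\le k<\infty$ and $\varepsilon\in(0,1)$. There exist an open ball $\mathbb B$ and densities $p\in\mathcal P_d^\infty$ and $q\in\mathcal P_d^k$ with $\{p>0\}=\{q>0\}=\mathbb B$ such that*

- *$\|\nabla p\|^2=\|\nabla q\|^2$ on $\mathbb R^d$;*
- *this common slope is $C^\infty$ and is a Morse function on $\mathbb B$;*
- *$\frac12\int|p-q|>1-\varepsilon$.*

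For $k\ge4$, both densities satisfy assumptions (P) and (L) of [1], with (L) read on the interior of the support. Their slope flows coincide, so their clusters do too. By Theorem 2(c), some cluster is robust for $p$ and not for $q$. Under the assumptions of [1], the labels therefore carry information that the slope does not contain.

Theorem 3 also bears on two-sample testing. A single observation distinguishes $p$ from $q$ with total error probability below $\varepsilon$, yet every functional of the population slope takes the same value on both.

**Remark.** By Theorem 2(a), no single $C^\infty$ density has $C^k$ twins for all $k$. By Theorem 2(b), a density with a twin has a large set of saddle-to-saddle gradient lines. In our three-dimensional example, these lines fill tori.

## 5. Conclusions

The slope function loses no information about a $C^\infty$ Morse density, or about a $C^2$ Morse density that is planar or Morse–Smale. In dimension three and above, no finite order of smoothness gives identifiability by itself, even when the slope is smooth and Morse. We do not know whether the finiteness of $\mathcal C$ can be dropped, or whether a real-analytic density can have a finitely smooth twin.

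## Appendix A. Proofs

We use standard facts from differential topology and Morse theory [10,11]. These are the stable manifold theorem, the Poincaré–Hopf theorem, relative approximation by Morse functions, and parametric transversality. The last states that if $0$ is a regular value of a smooth map $F(x,w)$, then it is a regular value of $F(\cdot,w)$ for almost every $w$.

In Lemma A1, $u$ and $v$ are any $C^2$ functions satisfying (1) on $\mathbb R^d$ or on the round sphere, with $p=u+v$ and $q=u-v$. Let $\varphi_t$ be the flow of $\nabla u$, and for $j\ge1$ put
$$Z_j=\{x:\ v(y)-v(x)=o(\|y-x\|^j)\text{ as }y\to x\}.$$
These sets decrease with $j$. If $v\in C^j$, then $Z_j$ is the closed set where the derivatives of $v$ of orders $1,\dots,j$ vanish.

**Lemma A1.**

*(i) The critical points of $p$, and those of $q$, are the common critical points of $u$ and $v$. At such a point, $A=\nabla^2u$ and $B=\nabla^2v$ satisfy*
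$$(A+B)^2=(A-B)^2=A^2+B^2. \tag{A1}$$

*(ii) Each $Z_j$ is invariant under $\gamma_t$, and on $Z_1$ the orbits of $\gamma_t$ and $\varphi_t$ coincide.*

*(iii) If $c\in Z_2$ is a nondegenerate local extremum of $p$, then $v$ is constant near $c$.*

**Proof of Lemma A1:** (i) By (1), $s=\|\nabla u\|^2+\|\nabla v\|^2$. Expanding (1) at a common critical point gives $Ax\cdot Bx=0$ for all $x$, so $AB+BA=0$.

(ii) The maps $\varphi_t$ are local $C^1$ diffeomorphisms that preserve $v$, so they preserve $Z_j$. On $Z_1$ we have $\nabla p=\nabla u$. Uniqueness of solutions then shows that a $\varphi$-orbit in $Z_1$ is a $\gamma$-orbit.

(iii) Here $A=\nabla^2p(c)$ is definite. So $c$ attracts a neighborhood under $\varphi_t$ or $\varphi_{-t}$, and $v$ is constant along these orbits. □

**Lemma A2.** *Let $p,q\in\mathcal P_d^2$ have the same slope $s$. Then $s$ has finitely many zeros in $\{u>0\}$, each nondegenerate for both $p$ and $q$, and there is $\delta>0$ such that $v=0$ on $\{u<\delta\}$. If $d\ge2$, every component of $\{p>0\}$ meets $\{u<\delta\}$.*

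**Proof of Lemma A2:** Where $u>0$, one of $p,q$ is positive, so the first claim follows from (M) and (A1).

Let $t>0$ be a critical value of $u$. The set $\{u=t,\ \nabla u=0\}$ is compact. It is invariant under the flow of $\nabla v$, because that flow preserves $u$. Hence $\nabla v=0$ at a point of this set where $v$ is largest, and that point is a zero of $s$. Thus $u$ has finitely many positive critical values. Choose $\delta>0$ below all of them.

If $0<u(x)<\delta$, then $u$ tends to $0$ along the backward $\varphi$-orbit of $x$. Otherwise the orbit would stay forever in a compact set on which $\|\nabla u\|$ is bounded below. Since $v$ is constant on the orbit and $|v|\le u$, we get $v(x)=0$. The same inequality covers $u(x)=0$.

An unbounded component of $\{p>0\}$ meets $\{u<\delta\}$ by (S). When $d\ge2$, a bounded component has infinitely many boundary points. These are zeros of $p$, hence of $s$, so $u$ vanishes at all but finitely many of them. □

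**Lemma A3.** *Let $M$ be a component of $\{p>0\}$ with $p\in\mathcal P_d^2$, or let $M=S^2$ with $p$ a $C^2$ Morse function. Let $Z\ne M$ be a nonempty, closed, $\gamma$-invariant subset of $M$. If every local mode in $Z$ is an interior point of $Z$, then $W^u(c)\not\subset Z$ for some critical point $c\in Z$.*

**Proof of Lemma A3:** The boundary $\partial Z$ in $M$ is nonempty and invariant, and $p$ attains a maximum on it at some point $c$. Since $p$ increases along nonconstant orbits, $c$ is critical. It is not a mode, so $W^s(c)$ has measure zero. We can therefore choose $x_n\to c$ outside $Z\cup W^s(c)$.

Fix a small closed ball about $c$ with no other critical point. The forward orbit of $x_n$ first reaches the boundary of the ball at a point $y_n\notin Z$, after a time that tends to infinity. A limit point $y$ of $(y_n)$ has its whole backward orbit in the ball. So $y\in W^u(c)$ and $p(y)>p(c)$. If $y$ were in $Z$, it would be in $\partial Z$, contradicting the choice of $c$. □

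**Lemma A4.** *Let $p,q\in\mathcal P_d^2$ have the same slope. If $c\in\mathcal C\cap Z_m$ and $m>(1+\kappa)j$ with $j\ge1$, then $W^u(c)\subset Z_j$.*

**Proof of Lemma A4:** Since $m>2$, we have $\nabla^2u(c)=\nabla^2p(c)$. The absolute values of its eigenvalues lie in some interval $[\lambda_0,\kappa\lambda_0]$ with $\lambda_0>0$. Choose $0<\lambda<\lambda_0$ and $\Lambda>\kappa\lambda_0$ such that $m\lambda/(\lambda+\Lambda)\ge j$. Choose $\rho>0$ such that $\nabla u$ is $\Lambda$-Lipschitz on the ball of radius $\rho$ about $c$.

Let $x$ lie on the local unstable manifold of $c$ for $\varphi$, close enough to $c$ that
$$\|\varphi_{-t}(x)-c\|\le\tfrac\rho2e^{-\lambda t}\qquad(t\ge0).$$
For $y\neq x$ near $x$, define $t_*>0$ by $\|y-x\|=\frac\rho2e^{-(\lambda+\Lambda)t_*}$. By Grönwall's inequality, for $0\le t\le t_*$ the point $\varphi_{-t}(y)$ stays in the ball and lies within $\frac\rho2e^{-\lambda t_*}$ of $\varphi_{-t}(x)$. Hence
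$$\|\varphi_{-t_*}(y)-c\|\le\rho e^{-\lambda t_*}=O\big(\|y-x\|^{\lambda/(\lambda+\Lambda)}\big).$$
Because $\varphi$ preserves $v$ and $c\in Z_m$,
$$v(y)-v(x)=v(\varphi_{-t_*}(y))-v(c)=o(\|y-x\|^j).$$

So near $c$, the local unstable manifold for $\varphi$ lies in $Z_j$. By Lemma A1(ii), it is then contained in the local unstable manifold for $\gamma$. The two have the same dimension, so they agree near $c$. Invariance of $Z_j$ gives $W^u(c)\subset Z_j$. □

**Proof of Theorem 2:** First let $d=1$. On a component of $\{u>0\}$, the ratio $q'/p'$ equals $\pm1$ off a finite set. It extends continuously to that set with value $q''/p''$, so it is constant. It equals $1$ where $0<u<\delta$. Hence $v$ is constant on the component, and this constant is $0$.

Now let $d\ge2$, and let $M$ be a component of $\{p>0\}$. For (a)–(c), it is enough to prove that $\nabla v=0$ on every such $M$. Lemma A2 then gives $q=p$ on $\{p>0\}$, and equality of the total masses gives $q=p$ everywhere.

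*(a)* Put $L=\lfloor\kappa\rfloor+2>1+\kappa$. The sets $\mathcal C\cap Z_{L^i}$, $i=0,\dots,N+1$, are $N+2$ nested subsets of an $N$-point set. So $\mathcal C\cap Z_{L^i}=\mathcal C\cap Z_{L^{i+1}}$ for some $i\le N$.

The set $Z=M\cap Z_{L^i}$ is closed in $M$, invariant, and nonempty by Lemma A2. Its critical points lie in $Z_{L^{i+1}}\subset Z_2$. So its modes are interior points by Lemma A1(iii), and it contains the unstable manifolds of all its critical points by Lemma A4. Lemma A3 forces $Z=M$.

*(b)* The set $\partial Z_2$ is invariant and lies in the compact set $\{u\ge\delta\}$. Every orbit in it therefore converges, in both directions, to a nondegenerate critical point in $\partial Z_2$. These limits are saddles by Lemma A1(iii). Thus $\partial Z_2\subset\Sigma$.

Removing a closed set of zero $(d-1)$-dimensional measure from $M$ leaves a connected dense set. Since $M\setminus\partial Z_2$ meets the interior of $Z_2$, it is contained in $Z_2$. Hence $M\subset Z_2$.

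If $p$ is Morse–Smale, then $\Sigma$ is a finite union of transversal intersections of two manifolds of dimension at most $d-1$. Each intersection has dimension at most $d-2$.

*(c)* At a mode in $\mathcal C$, the Hessians of $p$ and $q$ are negative definite and have the same square, so they are equal. By Lemma A1(ii,iii), the basin of this mode lies in $Z_2$. The union of these basins is dense in $\{p>0\}$.

*(d)* Let $d=2$, and identify $\mathbb R^2\cup\{\infty\}$ conformally with $S^2$. Change $u$ only on $\{u<\delta/2\}\cup\{\infty\}$, so that it becomes $C^2$ on $S^2$ with only nondegenerate critical points in that region. Since $v=0$ on $\{u<\delta\}$, Equation (1) still holds, and $p=u+v$ and $q=u-v$ are now Morse functions on $S^2$. The function $u$ is not constant. Suppose that $v$ is not constant either.

*Claim: $Z_2$ contains at least as many saddles of $p$ as local extrema.*

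Let $F$ be a component of $Z_2$, with $n_e$ extrema and $n_s$ saddles. It is a closed, connected, invariant, proper subset of $S^2$. Its second Čech cohomology therefore vanishes, and $\chi(F)\le1$.

Split $F$ into the pieces $F\cap W^u(c)$, where $c\in F$ is critical. There are three kinds.

- For a maximum, the piece is a point.
- For a minimum, it is all of $W^u(c)\cong\mathbb R^2$, by Lemma A1(ii,iii).
- For a saddle, it is $c$ together with $n(c)\in\{0,1,2\}$ open arcs.

Adding the pieces in decreasing order of $p(c)$ filters $F$ by closed sets. Additivity of the compactly supported Euler characteristic gives
$$\chi(F)=n_e+\sum_{\text{saddles }c\in F}(1-n(c)).$$
By Lemma A3, some saddle in $F$ has $n(c)\le1$. Hence $1\ge\chi(F)\ge n_e-n_s+1$, which proves the claim.

Give each critical point the weight $\operatorname{sgn}\det(A+B)+\operatorname{sgn}\det(A-B)$. By the Poincaré–Hopf theorem for $p$ and for $q$, the weights sum to $4$.

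The points with $B=0$ have total weight at most $0$ by the claim. The same holds for the points with $A=0$, by the claim with $u$ and $v$ exchanged. Every other point has weight at most $0$. Indeed, if both determinants were positive, then $A+B$ and $A-B$ would be definite with equal squares, so $A+B=\pm(A-B)$.

This is a contradiction. So $v$ is constant, and hence zero. □

**Proof of Proposition 1:** We first take $d=3$, with cylindrical coordinates $(r,\phi,y)$. Let $\sigma$ be the reflection $y\mapsto-y$, and put $\alpha=k+1$.

*Step 1: the function $v$.* Let $a(r)=(r^2-1)(r^2-9)$. Let $b$ be a smooth even function with $b=0$ on $[-1,1]$, $b'>0$ on $(1,\infty)$, and $b(y)=y^2$ for large $y$. Put
$$\Psi=a(r)+b(y),\qquad \Theta=y^2+b(r/2),\qquad v_0=\Psi^\alpha\Theta.$$
The set $T=\{\Psi\le0\}$ is a solid torus, and $\nabla\Psi\ne0$ on $\partial T$. Let $D=\{r\le1,\ y=0\}$, and let $\Gamma=\{r=1,\ y=0\}$ be its rim.

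On $\{\Psi\ge0\}$, the zero set of $v_0$ is $\partial T\cup D$. Elsewhere on $\{\Psi\ge0\}$ we have $\nabla v_0\ne0$. Indeed, $y\,\partial_yv_0>0$ when $y\ne0$, and $\partial_rv_0>0$ when $y=0$ and $r>3$.

Choose $R_0$ such that $T\subset\{\|x\|<R_0\}$ and $x\cdot\nabla v_0>0$ for $\|x\|\ge R_0$. Put $R=3R_0$ and $V=C-\log^2(\|x\|/R)$, with $C$ so large that $V>v_0$ for $R_0\le\|x\|\le2R_0$. Let $\zeta$ be a smooth nondecreasing function of $\|x\|$ that equals $0$ up to $R_0$ and $1$ from $2R_0$ on. Define
$$v=(1-\zeta)v_0+\zeta V\qquad\text{on }X=\{\Psi\ge0,\ \|x\|\le R\}.$$
The critical set of $v$ is exactly $\partial T\cup D\cup\{\|x\|=R\}$.

*Step 2: the gradient lines of $v$.* Every nonconstant ascending gradient line of $v$ enters the shell $\{\|x\|>2R_0\}$ and is radial from then on. Let $\Pi(x)\in S^2$ be its final direction, with $\Pi(x)=x/R$ on the outer sphere.

The map $\Pi$ is a smooth submersion on $X\setminus(\partial T\cup D)$. It is constant along gradient lines, preserves the longitude $\phi$, and commutes with $\sigma$. Write $\tau(r,y)\in[-1,1]$ for the height of $\Pi(x)$. The axis and the plane $\{y=0\}$ are invariant, so $0<\tau<1$ when $r,y>0$. We now examine $\Pi$ near $\partial T\cup D$.

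(i) *Near $\partial T\setminus\Gamma$.* Here $\nabla v=\Psi^{\alpha-1}Y$, where $Y=\alpha\Theta\nabla\Psi+\Psi\nabla\Theta$ is smooth and transverse to $\partial T$. By flowing along $Y$, we extend $\Pi$ smoothly across $\partial T\setminus\Gamma$. Its restriction to this surface is a local diffeomorphism.

(ii) *Near $D\setminus\Gamma$.* In a neighborhood of $D$ we have $v=a^\alpha y^2$, so
$$\nabla v=a^{\alpha-1}y\,Y',\qquad Y'=\alpha y\nabla a+2a\,\partial_y.$$
The field $Y'$ is transverse to $D\setminus\Gamma$. Hence $\Pi|_{\{y>0\}}$ extends across $D\setminus\Gamma$ to a smooth map $\Pi^+$ that is constant along $Y'$ and restricts to a local diffeomorphism on $D\setminus\Gamma$.

The reflection $\sigma$ fixes $D$ and sends $Y'$ to $-Y'$. It therefore preserves each orbit through $D$, and $\Pi^+\circ\sigma=\Pi^+$. Consequently $\Pi=\Pi^+$ just above $D\setminus\Gamma$, and $\Pi=\sigma\circ\Pi^+$ just below it.

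(iii) *Near $\Gamma$.* Define $z$, with the sign of $1-r$, by $z^2=2\int_1^r a(t)/a'(t)\,dt$. Since $a/a'=(r-1)+O((r-1)^2)$, this is a smooth coordinate near $r=1$. Put
$$I=\alpha y^2-2z^2.$$
From $Y'(y^2)=4ay$ and $Y'(z^2)=2\alpha ay$, we see that $I$ is constant along $Y'$.

In the quadrant $y,z>0$, both coordinates increase along $Y'$. Fix a small $y_0>0$. Every orbit that starts close enough to the corner follows its level curve of $I$ to the transversal $\{y=y_0\}$, where both $I$ and $\tau$ are local coordinates. So near $\Gamma$, for $y\neq0$,
$$\tau=\operatorname{sgn}(y)\,\theta(I), \tag{A2}$$
where $\theta$ is smooth, $\theta'(0)\ne0$, and $\tau_0:=\theta(0)\in(0,1)$.

By (i), $\tau$ is strictly monotone along a meridian of $\partial T\setminus\Gamma$. By (A2), its limits at the two ends are $\pm\tau_0$. Similarly, the height of $\Pi^+$ is strictly monotone along a radius of $D$, from $1$ to $\tau_0$. Thus
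$$\Pi(\partial T\setminus\Gamma)\subset\{|\tau|<\tau_0\},\qquad\Pi^+(D\setminus\Gamma)\subset\{\tau>\tau_0\}. \tag{A3}$$

*Step 3: the half twist.* Let $\beta$ be smooth, with $\beta(\tau)=0$ for $\tau\le-\tau_0/2$ and $\beta(\tau)=\pi$ for $\tau\ge\tau_0/2$. On a neighborhood of the band $\{|\tau|\le\tau_0\}$ in $S^2$, put
$$G=\sin2\xi+\tau\cos\xi,\qquad\xi=\phi+\beta(\tau).$$
This function has no critical point. In the coordinates $(\xi,\tau)$, the $\tau$-derivative vanishes only if $\cos\xi=0$, and then the $\xi$-derivative is $-2\mp\tau\ne0$.

For $|\tau|\ge\tau_0/2$ we have $G=\sin2\phi-|\tau|\cos\phi$, which is invariant under $\sigma$. Extend $G$ over the upper cap as a Morse function, and over the lower cap by reflection.

The function $g(\phi)=\sin2\phi-\tau_0\cos\phi$ is also Morse. Indeed, $g'=g''=0$ would imply both $|\cos2\phi|\le1/2$ and $|\sin2\phi|\le1/4$.

*Step 4: the function $u$.* Put $u=G\circ\Pi$. By (i), it extends smoothly to $\partial T\setminus\Gamma$. By (ii), (A2), (A3) and the symmetry of $G$, it equals $G\circ\Pi^+$ on both sides of $D\setminus\Gamma$, and it equals $G(\phi,\theta(I))$ near $\Gamma$. So $u\in C^\infty(X)$, and (1) holds.

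We check property 2 on each part of the critical set of $v$.

- On $\partial T\setminus\Gamma$, the function $u$ has no critical point, by (A3) and Step 3.
- On $D\setminus\Gamma$ and on $\{\|x\|=R\}$, the kernel of $\nabla^2v$ is the tangent plane. The restriction of $u$ to either surface is $G$ composed with a local diffeomorphism, so it is Morse.
- At a critical point of $u$ on $\Gamma$, we have $g'(\phi)=0$. Then $\partial_\tau G\ne0$, because $G$ has no critical point on the band. In the coordinates $(\phi,y,z)$,
$$\nabla^2u=\operatorname{diag}\big(g'',\ 2\alpha\,\theta'(0)\,\partial_\tau G,\ -4\,\theta'(0)\,\partial_\tau G\big),$$
which is invertible.

*Step 5: closing up.* Near $\{\|x\|=R\}$, the formulas $u=G(x/\|x\|)$ and $v=V$ are invariant under the inversion $\iota(x)=R^2x/\|x\|^2$. So $u$ and $v$ extend smoothly, by $\iota$-invariance, to $X\cup\iota(X)\subset\mathbb R^3\cup\{\infty\}$.

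An inversion centered at an interior point of $T$ maps this set onto a compact domain $K\subset\mathbb R^3$ bounded by two tori. Inversions preserve (1) and property 2. Property 1 holds because of the factor $\Psi^{k+1}$ in $v_0$.

*Step 6: higher dimensions.* For $d\ge4$, translate $K$ into $\{x_3>0\}$. On the domain
$$\{(x_1,x_2,w)\in\mathbb R^2\times\mathbb R^{d-2}:\ (x_1,x_2,\|w\|)\in K\}\cong K\times S^{d-3},$$
use the functions $u(x_1,x_2,\|w\|)+w_1/\|w\|$ and $v(x_1,x_2,\|w\|)$. The spherical directions are orthogonal to the directions of $K$, and $w_1/\|w\|$ is a Morse function on $S^{d-3}$. So (1) and both properties persist. □

**Proof of Theorem 3:** Take $K,u,v$ from Proposition 1, and add a constant so that $u>0$. For $\mu>0$, put
$$f_\pm=1+\mu u\pm\big(1-e^{-v/\mu}\big).$$
These functions are positive and have a common slope $s$. They agree to order $k$ on $\partial K$. Their critical points are nondegenerate by property 2 and (A1), applied to the pair $\mu u$ and $1-e^{-v/\mu}$. The identity (A1) holds at boundary points too, because a quadratic form that vanishes on a half-space is zero.

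As $\mu\to0$, we have $f_+\to2$ and $f_-\to0$ boundedly and almost everywhere. So the ratio $\int_Kf_-/\int_Kf_+$ can be made arbitrarily small.

*Making the slope Morse on $K$.* Let $J_w(x)=w+(x-w)/\|x-w\|^2$, where $w$ ranges over a fixed ball at positive distance from $K$. The functions $f_\pm\circ J_w$ on $J_w(K)$ have a common slope, whose value at $J_w(x)$ is $\|x-w\|^4s(x)$. Where $s>0$, its critical points correspond to the zeros of
$$\nabla\log s(x)+4\,\frac{x-w}{\|x-w\|^2}.$$
The derivative of this map in $w$ is invertible. Extend $f_+$ smoothly to a neighborhood of $K$ and apply parametric transversality: for almost every $w$, all these critical points are nondegenerate.

At a zero of the slope, its Hessian is twice the square of an invertible Hessian, so it is nondegenerate there as well. The Jacobians of $J_w$ on $K$ are bounded above and below uniformly in $w$, so the ratio of integrals remains arbitrarily small. We may thus assume that $s$ is Morse on $K$.

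*Extending to a ball.* Place two disjoint translates $K_1,K_2$ of $K$ in a ball $\mathbb B=\{\|x\|<\rho\}$. Choose $P\in C^\infty(\mathbb R^d)$, positive on $\mathbb B$ and zero outside, such that:

- $P=f_+$ on $K_1$ and $P=f_-$ on $K_2$, up to the translations;
- $P$ is a multiple of $\exp(-1/(\rho^2-\|x\|^2))$ on a collar $\{\rho'\le\|x\|<\rho\}$;
- the integral of $P$ outside $K_1\cup K_2$ is arbitrarily small.

If the collar is thin, neither $P$ nor its slope has a critical point in it.

Let $E=\{\|x\|<\rho'\}\setminus(K_1\cup K_2)$. Let $\eta$ be a smooth function that is positive on $E$ and vanishes with all its derivatives outside $E$. Consider $P_Q=P+\eta Q$, where $Q$ is a polynomial of degree at most two.

At each $x\in E$, the map $Q\mapsto\nabla P_Q(x)$ is a submersion. Where $\nabla P_Q(x)\neq0$, so is the map
$$Q\mapsto\nabla\|\nabla P_Q\|^2(x)=2\nabla^2P_Q(x)\nabla P_Q(x),$$
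because we can vary the Hessian freely while keeping the gradient fixed. By parametric transversality, both $P_Q$ and its slope are Morse on $E$ for almost every $Q$. Outside $E$, no derivative has changed.

Replace $P$ by such a $P_Q$, with $Q$ small enough to preserve positivity and the bound on the integral. Now $P$ and its slope are Morse on $\mathbb B$. The critical points of $P$ in $\mathbb B$ are isolated and lie in $\{\|x\|\le\rho'\}$, so they are finite in number.

*The twin.* Let $\tilde P=f_-$ on $K_1$, $\tilde P=f_+$ on $K_2$, and $\tilde P=P$ elsewhere. Then $\tilde P$ is $C^k$, is positive exactly on $\mathbb B$, and has the same slope and the same integral as $P$. Its critical points in $\mathbb B$ are those of $P$, and they are nondegenerate by (A1).

Let $p$ and $q$ be $P$ and $\tilde P$ divided by their common integral. Then
$$\frac12\int|p-q|\ \ge\ \int_{K_1}(p-q)=\frac{\int_Kf_+-\int_Kf_-}{\int_Kf_++\int_Kf_-+\int_{\mathbb B\setminus(K_1\cup K_2)}P}.$$
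The right side exceeds $1-\varepsilon$ if we choose first $\mu$, and then the last integral, small enough. □
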